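# Gate Disagreements Can Sustain Themselves: A Sharp Lifetime for Plasticity in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) proved that a two-unit ReLU network with planar inputs loses plasticity under online stochastic gradient descent (SGD) after pretraining of order $\log(b/\eta)$, although gradient flow recovers. Here $b$ is the batch size and $\eta$ the step size. We determine how far this result extends in the input dimension $d$. We keep their network, noiseless source and radial target, so the population dynamics do not change. The outcome is governed by $\kappa=\eta d^2/b$. For bounded $\kappa$ the logarithmic scale persists. For $\log d\ll\kappa\ll d$, where SGD still tracks gradient flow on bounded time intervals, we prove matching lower and upper bounds showing that plasticity is lost at pretraining time

$$\exp\Bigl[\Bigl(\frac{2\log2-1}{4\pi^2}+o(1)\Bigr)\frac{\eta d^2}{b}\Bigr].$$

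The constant does not depend on the weight decay. Before this time the angle between the units stalls at an explicit level, and SGD adapts faster than gradient flow by an unbounded factor. After it, SGD fails for a time $e^{c/\eta}$. Doubling the batch size halves the exponent, so a larger batch can cause the failure. The reason is that each sampled gate disagreement makes further ones more likely, and merging the units requires the extinction of a self-sustaining jump process.

## 1 Introduction

Long training on one task can leave a network unable to learn the next (Dohare et al., 2024). One explanation is that neurons become copies of each other and gradient methods cannot separate them again (Joudaki et al., 2026). We ask how much pretraining it takes for this to happen.

Zhao et al. (2026) give an answer for two ReLU units in the plane. Weight decay shrinks the angle between the units exponentially. Only inputs on which the two gates disagree can reopen it, and after time of order $\log(b/\eta)$ a finite batch is unlikely to contain one again. Gradient flow (GF) recovers in time linear in the pretraining time, while SGD stays trapped. They note that the disagreement probability is the same in every dimension. So are the population equations, and SGD follows them on bounded intervals whenever $\eta\ll1/d$. This suggests that their theorem should hold throughout that range.

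We show that the logarithmic scale extends to $\eta=O(d^{-2})$ and that the exponent $2$ cannot be lowered. For $\eta=d^{-\alpha}$ with $1<\alpha<2$, losing plasticity takes pretraining time $\exp[(c_\star+o(1))d^{2-\alpha}/b]$, where

$$c_\star=\frac{2\log2-1}{4\pi^2}\approx0.0098 .$$

Until then the comparison between the optimizers is reversed: SGD recovers first. Both layers are trained, and no noise is added to labels or parameters.

**Mechanism.** The following informal picture is made precise in Section 4. Weight decay leaves a nonzero residual at the source optimum. The resulting gradient noise holds the common direction of the units at an angle $\mu=\lambda\sqrt{2\eta d/b}$ from the teacher, where $\lambda$ is the weight decay.

On an input where the gates disagree, the output is almost zero, but the label is about $\mu\max\{Z,0\}$ with $Z$ standard normal. Such an input updates only one unit. The mean of this kick is negligible. Its square is not, because the kick has length of order $(\eta/b)\mu\sqrt d$ and is almost orthogonal to the current separation.

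For units at angle $\delta$, the rescaled disagreement budget $\Gamma\approx b\delta/(\lambda\eta)$ therefore decays at rate $\lambda$, and at rate $\lambda\Gamma/\pi$ it jumps up by $\kappa\max\{Z,0\}^2/\Gamma$. These effects balance at $\Gamma=\kappa/(2\pi)$. Reaching the trap near $\Gamma=0$ is a large deviation of cost $c_\star\kappa$.

**Contributions.**

- **A lower bound on the lifetime of plasticity** (Theorem 1(a)). Up to pretraining time $e^{(c_\star-\varepsilon)\kappa}$, the angle stalls at $\frac{\lambda}{2\pi}(\eta d/b)^2$ and SGD recovers in a vanishing fraction of the GF time.
- **A matching upper bound** (Theorem 1(b)). After pretraining time $e^{(c_\star+\varepsilon)\kappa}$, SGD fails throughout a horizon $e^{c/\eta}$.
- **The step-size range of the planar phenomenon** (Theorem 2, Corollary 3). The logarithmic scale survives at $\eta=d^{-\alpha}$ for $\alpha\ge2$ and fails for $1<\alpha<2$.

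## 2 Related Work

The result draws on work about cloned units, high-dimensional SGD and metastability.

**Plasticity and cloned units.** The closest work is Zhao et al. (2026). We take from it the model, the projective coordinates, the disagreement budget, the split of an update into a common part and a gate correction, and confinement by blocks. Their source analysis absorbs the gate correction into the contraction by taking $\eta$ small at $d=2$. We study the regime in which that correction balances the contraction. Joudaki et al. (2026) prove that exact clones are invariant. Chen et al. (2023) and Ziyin et al. (2023) give local criteria for SGD to be attracted to invariant sets. Here the clones attract locally at every step size we consider (Lemma 9), and the question is how long it takes to get close enough.

**High-dimensional SGD.** Deterministic limits of online SGD acquire a noise correction at step size $1/d$, and this correction vanishes for smaller steps (Saad and Solla, 1995; Ben Arous et al., 2022). The mean square of our kick is a correction of this type. It is invisible in those limits when $\eta\ll1/d$, yet it controls the merging time.

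**Metastability and discontinuous maps.** Discontinuous systems that contract infinitesimally can have transients exponential in their size. This is known as stable chaos (Politi and Torcini, 2010), and related effects occur in synchronization by common noise (Baroni et al., 1999). Lamberton et al. (2004) analyze a stochastic algorithm that falls into a trap because corrective events become too rare. Our constant is a zero-energy action of the kind used for population extinction (Freidlin and Wentzell, 2012; Assaf and Meerson, 2010). We prove both bounds directly for the SGD recursion, using exponential drift estimates in the manner of Hajek (1982).

## 3 Setting and Main Results

**Model, tasks, and training.** Let $X$ be uniform on the ball of radius $\sqrt{d+2}$ in $\mathbb R^d$, so that $\mathbb E XX^\top=\mathrm{Id}$. With $\sigma(t)=\max\{t,0\}$, the network and the source and target labels are

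$$f_\theta(x)=a_1\sigma(w_1^\top x)+a_2\sigma(w_2^\top x),\qquad y_s(x)=\sigma(e_1^\top x),\qquad y_t(x)=c_d\|x\|.$$

The factor $c_d\asymp d^{-1/2}$ is fixed by $\mathbb E[y_t(X)\sigma(e_1^\top X)]=q:=2/\pi$. For $d=2$ this is exactly the model of Zhao et al. Fix $\lambda\in(0,1/5]$ and $b\ge1$. Online SGD on a label $y$ is

$$\theta_{n+1}=(1-\eta\lambda)\theta_n-\frac\eta b\sum_{j=1}^b\bigl(f_{\theta_n}(X_{n,j})-y(X_{n,j})\bigr)\nabla_\theta f_{\theta_n}(X_{n,j}),$$

with independent inputs. Time means $n\eta$. GF is the gradient flow of $\frac12\mathbb E(f_\theta-y)^2+\frac\lambda2\|\theta\|^2$.

**Recovery.** Let $\delta$ be the angle between $w_1$ and $w_2$, let $\omega_i=a_i\|w_i\|$, and let $J(\delta)=(\sin\delta+(\pi-\delta)\cos\delta)/(2\pi)$. After a shift that gives the zero predictor risk one, the target risk is

$$\mathcal R=1+\tfrac14(\omega_1^2+\omega_2^2)+\omega_1\omega_2J(\delta)-q(\omega_1+\omega_2)$$

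in every dimension. At $\delta=0$ it is at least $1-q^2>0.59$. A warm run trains on the source for time $T$ and then on the target. Let $\delta_T$ be its angle at the switch and $\tau_w(T)$ the first target time with $\mathcal R\le0.4$. Let $\tau_{\rm GF}(T)$ be the corresponding time with GF in both phases.

**Initialization.** The results hold for either of two choices.

- **(I1)** A fixed point of the planar set $K$ of Zhao et al., placed in the first two coordinates.
- **(I2)** $a_1=a_2=1/2$, with $w_1,w_2$ independent and uniform on the sphere of radius $1/2$.

For (I1) we use the following facts from that paper (Lemmas 9 and 13, Proposition 11). Source GF keeps $a_i$, $\|w_i\|$ and $\delta$ positive. It converges to a point with $w_i=a_ie_1$, $a_i>0$ and $a_1^2+a_2^2=1-2\lambda$. Along the way $\delta\asymp e^{-\lambda t}$ and $a_i^2-\|w_i\|^2=O(e^{-2\lambda t})$. Their Theorem 1(a) gives $\tau_{\rm GF}(T)=\lambda T/(q-\lambda)+O(1)$.

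**Asymptotic regime.** Throughout, $d\to\infty$ with $\eta d\to0$ and $\log(1/\eta)=O(\log d)$. Put

$$\kappa=\frac{\eta d^2}b,\qquad \mu=\lambda\sqrt{\frac{2\eta d}b},\qquad \delta_*=\frac\lambda{2\pi}\Bigl(\frac{\eta d}b\Bigr)^2,\qquad L=\log\frac1\mu .$$

Then $\kappa=o(d)$, $\eta\kappa\to0$, $\delta_*\asymp\mu^4$ and $1\ll L=O(\log d)$. Constants $c,C$ never depend on $d$, and "w.h.p." means with probability tending to one.

**Theorem 1 (Sharp lifetime of plasticity).** *Suppose $\kappa/\log d\to\infty$, and fix $\varepsilon\in(0,c_\star)$.*

***(a) Before the lifetime.*** *If $T/\log d\to\infty$ and $T\le e^{(c_\star-\varepsilon)\kappa}$, then $\delta_T/\delta_*\to1$ in probability and*

$$\tau_w(T)=O_{\mathbb P}\Bigl(\log\frac1{\eta d}+(\eta d)^2\,T\Bigr).$$

*In particular, $\tau_w(T)/\tau_{\rm GF}(T)\to0$ in probability.*

***(b) After the lifetime.*** *There is $c>0$ such that, if $e^{(c_\star+\varepsilon)\kappa}\le T\le e^{c/\eta}$, then $\tau_w(T)>e^{c/\eta}$ w.h.p.*

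Since $1/\eta\gg\kappa$, the horizon in (b) exceeds every power of the lifetime.

**Theorem 2 (Bounded $\kappa$).** *If $\kappa=O(1)$, then $\tau_w(T)>e^{c/\eta}$ w.h.p. whenever $T/\log d\to\infty$ and $T\le e^{c/\eta}$.*

**Corollary 3 (Step size and batch size).** *Let $\eta=d^{-\alpha}$ with $\alpha>1$.*

1. *Let $T=d^k$ for any fixed $k>0$. W.h.p., $\tau_w(T)>e^{c/\eta}$ if $\alpha\ge2$, and $\tau_w(T)=o(T)$ if $\alpha<2$.*
2. *Let $\alpha<2$ and $T=\exp(\frac34c_\star d^{2-\alpha}/b)$. W.h.p., the warm run with batch size $b$ recovers in time $o(T)$, while the warm run with batch size $2b$ fails for time $e^{c/\eta}$.*

*Proof.* Apply Theorems 1 and 2 with $\kappa=d^{2-\alpha}/b$. Doubling $b$ halves $\kappa$. ∎

## 4 Source Noise Reaches the Gate Boundary

This section computes the effect of one update and extracts the constant $c_\star$.

**Coordinates.** Put $u_i=w_i/a_i$ and $A_i=a_i^2$, so that $f=\sum_iA_i\sigma(u_i^\top x)$. The state is $z=(u_1,u_2,A_1,A_2)$. A hat denotes normalization of a vector. Define

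$$B=A_1+A_2,\qquad \Delta=u_1-u_2,\qquad \Gamma=\frac{b\|\Delta\|}{\lambda\eta},\qquad \gamma=\frac\Gamma\kappa,$$

$$\nu=u_2-(e_1^\top u_2)e_1,\qquad \chi=u_2^\top\hat\Delta .$$

Thus $\nu$ is the misalignment with the teacher and $\chi$ is the radial fraction of the separation. The level $\|\Delta\|=\delta_*$ corresponds to $\gamma=\gamma_*:=1/(2\pi)$. With $B_s=1-2\lambda$ and $B_t=2(q-\lambda)$, we use three reference sets:

$$\begin{aligned}\mathcal S&=\{u_1=u_2=e_1,\ B=B_s\},\\ \mathcal C&=\{u_1=u_2,\ \|u_2\|=1,\ B_s\le B\le B_t\},\\ \mathcal O&=\{u_1=-u_2,\ \|u_2\|=1,\ A_i\le B_t,\ B\ge B_s\}.\end{aligned}$$

A *chart* is a set $\{1/C_0\le\|u_i\|\le C_0,\ 0\le A_i\le C_0\}$. All these sets allow $A_i=0$, so no estimate depends on how the amplitude is shared between the units.

### 4.1 The Exact Update

Fix a state in a chart and a batch $X_1,\dots,X_b$. Write $\partial Y=Y^+-Y$ for a one-step increment. Expectations of increments are conditional on the past. Let $R=f-y$ and $h=\eta/(1-\eta\lambda)$, and set

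$$v_i=\frac1b\sum_jR(X_j)\mathbf 1_{u_i^\top X_j>0}X_j,\qquad D_i=1-hv_i^\top u_i .$$

SGD is exactly

$$u_i^+=\frac{u_i-hv_i}{D_i},\qquad A_i^+=(1-\eta\lambda)^2D_i^2A_i .\tag{1}$$

Let $P$ project onto $\mathrm{span}(e_1,u_1,u_2)$, and put $M=1+\sum_j\|PX_j\|^2\le Cd$. Let $I$ indicate that the gates disagree on some input of the batch.

A $k$-dimensional marginal of $X$ has density proportional to $(1-\|x\|^2/(d+2))^{(d-k)/2}$. For bounded $k$ it is uniformly sub-Gaussian and converges to the standard Gaussian. Hence $\mathbb Ee^{cM}\le C$. Also $\|X\|^2/d\to1$ in probability. Rotating each input in the plane of $u_1,u_2$ shows that

$$I\text{ is independent of }M,\qquad \mathbb P(I=1)=1-(1-\delta/\pi)^b\le C\eta\Gamma .\tag{2}$$

Since $|R(X_j)|\le C\sqrt M$ for both tasks, (1) gives

$$|D_i-1|+|\partial\log A_i|+\|P\partial u_i\|\le C\eta M,\qquad \|\partial u_i\|\le C\eta\sqrt{Md}.\tag{3}$$

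Both bounds are $O(\eta d)=o(1)$ for every batch. In particular the heads stay positive.

With $\bar v_i=\mathbb Ev_i$, GF is $\dot z=F(z)$, where

$$\dot u_i=-\bar v_i+(\bar v_i^\top u_i)u_i,\qquad \dot A_i=-2A_i(\lambda+\bar v_i^\top u_i).\tag{4}$$

For $w$ and $u$ at angle $\phi$, the standard ReLU formula (Tian, 2017) and the choice of $c_d$ give

$$\mathbb E[\sigma(w^\top X)\mathbf 1_{u^\top X>0}X]=\frac w2+\frac{\|w\|}{2\pi}(\sin\phi\,\hat u-\phi\,\hat w),\qquad \mathbb E[y_t(X)\mathbf 1_{u^\top X>0}X]=q\hat u .\tag{5}$$

The first integrand is two-homogeneous, so the Gaussian formula applies to the ball. The term in parentheses is $O(\phi^2)$. By (5), $F$ is Lipschitz on each chart, uniformly in $d$.

Subtracting the two updates in (1) yields

$$\partial\Delta=G+W,\qquad G=\frac{(1-D_1)\Delta-(D_1-D_2)u_2^+}{D_1},\qquad W=-\frac{h(v_1-v_2)}{D_1}.$$

The kick $W$ vanishes unless $I=1$.

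**Proposition 4 (Common part and kick).** *Let $\rho\ge\mu$ be small. Let $z$ lie within $\rho$ of $\mathcal S$ on the source, or within $\rho$ of $\mathcal C$ on the target. Put $(\beta,q_y,r)=(\lambda,0,\|\nu\|+\|\Delta\|)$ on the source and $(\beta,q_y,r)=(q-B/2,q,1)$ on the target. Then $\beta\ge\lambda-C\rho$,*

$$\|G\|\le C\eta M\|\Delta\|,\qquad \|PW\|\le C\eta rMI,\qquad \|W\|\le C\eta r\sqrt{Md}\,I,\tag{6}$$

*and, up to errors $O(\eta\rho\|\Delta\|)$,*

$$\mathbb EG=-\eta\beta(\mathrm{Id}+u_2u_2^\top)\Delta,\qquad \mathbb EW=\eta q_y(\mathrm{Id}-u_2u_2^\top)\Delta .\tag{7}$$

*Proof.* Since $v_i^\top u_i=b^{-1}\sum_jR(X_j)\sigma(u_i^\top X_j)$, we have

$$|D_1-D_2|\le C\eta M\|\Delta\|,\tag{8}$$

which bounds $G$. On a disagreeing input, $|u_i^\top X|\le|\Delta^\top X|$. On the source it follows that $|f(X)|\le C\|\Delta\|\sqrt M$, and that

$$e_1^\top X=\frac{u_2^\top X-\nu^\top X}{e_1^\top u_2}\tag{9}$$

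is $O(r\sqrt M)$. Thus $|R|\le Cr\sqrt M$ on disagreeing inputs for both tasks, which proves (6).

In $G$ and $W$, replace $h$ by $\eta$, the denominator by $1$, and $u_2^+$ by $u_2$. By (2), (3) and (8), each mean changes by $O(\eta^2\sqrt d\,\|\Delta\|)=O(\eta\mu\|\Delta\|)$. The resulting means are

$$\eta\bigl[(\bar v_1^\top u_1)\Delta+\bigl(\bar v_2^\top\Delta+(\bar v_1-\bar v_2)^\top u_1\bigr)u_2\bigr]\qquad\text{and}\qquad-\eta(\bar v_1-\bar v_2).$$

Here $\bar v_i=-\beta u_2+O(\rho)$ by (5), and $(\bar v_1-\bar v_2)^\top u_1=O(\|\Delta\|^2)$ by the bound on $u_1^\top X$ above. The vector $\bar v_1-\bar v_2$ lies in the range of $P$, so on the source it is $O(r\|\Delta\|)$. On the target, (5) gives $\bar v_1-\bar v_2=-q(\hat u_1-\hat u_2)+O(\|\Delta\|^2)$. This proves (7). ∎

We record two consequences. Let $\Gamma^c=b\|\Delta+G\|/(\lambda\eta)$, which equals $\Gamma^+$ when $I=0$. Expanding the norm gives

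$$|\Gamma^c-\Gamma|\le C\eta\Gamma M,\qquad \mathbb E(\Gamma^c-\Gamma)=-\eta\Gamma\bigl[\beta(1+\chi^2)+O(\rho)\bigr].\tag{10}$$

On the source, expanding the square gives

$$\mathbb E\,\partial\|\Delta\|^2\le-(2\lambda-C\rho)\eta\|\Delta\|^2+\mathbb E\|W\|^2,\qquad \mathbb E\|W\|^2\le C\eta\mu^2r^2\|\Delta\|.\tag{11}$$

### 4.2 The Cost of Lowering the Budget

We consider source states satisfying some of the following conditions, each with a fixed deterministic $o(\cdot)$ bound.

- **(S1)** $\mathrm{dist}(z,\mathcal S)=o(1)$, $\|\Delta\|=o(\mu)$ and $\|\nu\|=(1+o(1))\mu$.
- **(S2)** $\nu^\top\hat\Delta=o(\mu)$.
- **(S3)** $\chi=o(1)$.

For $Z\sim N(0,1)$, define

$$H(\gamma,s)=s-\frac{1-\mathbb Ee^{-s\sigma(Z)^2/\gamma}}\pi=s-\frac{1-(1+2s/\gamma)^{-1/2}}{2\pi}.$$

**Proposition 5 (Exponential moment of one update).** *Suppose $\kappa\to\infty$. Fix $\gamma_0>0$ and a bounded, uniformly continuous $s:[0,\infty)\to[0,\infty)$. Let $V$ be a positive multiple of $\exp(-\kappa\int_0^\gamma s)$. Uniformly over states with (S1), (S2) and $\gamma\ge\gamma_0$,*

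$$\frac{\mathbb EV^+}{V}\ge1+\lambda\eta\Gamma\bigl[H(\gamma,s(\gamma))+o(1)\bigr].\tag{12}$$

*If (S3) also holds, then (12) is an equality and $\mathbb E\|W\|^2=(2+o(1))\lambda\eta\delta_*\|\Delta\|$.*

*Proof.* It suffices to treat a sequence of states along which $\chi\to\chi_0\in[-1,1]$ and $s(\gamma)/\gamma$ converges. Write $s=s(\gamma)$, and let $V^c$ be $V$ evaluated at the budget $\Gamma^c$.

*The common part.* We have $\eta\Gamma\asymp\|\Delta\|\to0$. By uniform continuity, $\log(V^c/V)=-(\Gamma^c-\Gamma)(s+o_{\mathbb P}(1))$, and the last factor is bounded. By (10) and $\mathbb Ee^{cM}\le C$,

$$\mathbb EV^c/V=1+\lambda\eta\Gamma\bigl[(1+\chi_0^2)s+o(1)\bigr].$$

The remaining contribution is $\mathbb P(I=1)\,\mathbb E[(V^+-V^c)/V\mid I=1]$. Since $\delta/\|\Delta\|\to(1-\chi_0^2)^{1/2}$,

$$\mathbb P(I=1)=\frac{\lambda\eta\Gamma}\pi\bigl[(1-\chi_0^2)^{1/2}+o(1)\bigr].$$

Projecting onto $\hat\Delta$ and using (6) gives $\min\{\Gamma^+,\Gamma^c\}\ge\Gamma-o(1)M$. Both $V^+/V$ and $V^c/V$ are therefore at most $e^{o(1)M}$. By (2) they are uniformly integrable given $I=1$. If $\chi_0^2=1$, the remaining contribution is $o(\eta\Gamma)$, and (12) follows from $H\le s$. Assume from now on that $\chi_0^2<1$.

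*The law of a kick.* Given $I=1$, w.h.p. exactly one input $X$ disagrees. Let $\Pi$ project onto $\mathrm{span}(u_2,\Delta)$. We have $\nu^\top u_2=\|\nu\|^2=o(\mu)$. Together with (S2) and $\chi_0^2<1$, this gives $\|\Pi\nu\|=o(\mu)$.

Disagreement constrains only the direction of $\Pi X$. Hence $Z_d=-\nu^\top X/\mu$ converges in conditional law to $Z$, and $\|X\|^2/d\to1$. By (9) and $\|\Delta\|=o(\mu)$, the residual is $R(X)=-\mu(\sigma(Z_d)+o_{\mathbb P}(1))$. Since $\mu^2d=2\lambda^2\kappa$,

$$\Bigl(\frac b{\lambda\eta}\Bigr)^2\|W\|^2=2\kappa\bigl(\sigma(Z_d)^2+o_{\mathbb P}(1)\bigr).\tag{13}$$

Moreover $|(\Delta+G)^\top W|\le C\eta\mu M\|\Delta\|$ by (6). Thus

$$(\Gamma^+)^2-(\Gamma^c)^2=2\kappa\bigl(\sigma(Z_d)^2+o_{\mathbb P}(1)\bigr)+O_{\mathbb P}(\mu\Gamma).$$

Because $\Gamma\ge\gamma_0\kappa\to\infty$ and $\Gamma^c=\Gamma+o_{\mathbb P}(1)$, we obtain $\Gamma^+-\Gamma=\sigma(Z_d)^2/\gamma+o_{\mathbb P}(1)$.

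Uniform integrability now gives

$$\mathbb EV^+/V=1+\lambda\eta\Gamma\bigl[(1+\chi_0^2)s-(1-\chi_0^2)^{1/2}(s-H)+o(1)\bigr].$$

Up to $o(1)$, the bracket is at least $H$, with equality when $\chi_0=0$. Finally, the left side of (13) is at most $C\kappa M$. We may therefore take its expectation, and $\mathbb E\sigma(Z)^2=1/2$ gives the formula for $\mathbb E\|W\|^2$. ∎

**The constant.** The function $H(\gamma,\cdot)$ is strictly convex, vanishes at $0$, and has slope $1-\gamma_*/\gamma$ there. For $\gamma<\gamma_*$ it has one positive root $s_\star(\gamma)$. In terms of $\ell=1-2\pi s_\star\in(0,1)$, the root equation reads

$$\gamma=\frac{\ell^2}{\pi(1+\ell)} .$$

Set $s_\star(0)=1/(2\pi)$ and $s_\star=0$ on $[\gamma_*,\infty)$. Then $s_\star$ is bounded and uniformly continuous. We have $H<0$ for $0<s<s_\star$ and $H>0$ for $s>s_\star$. Integrating the inverse function gives

$$\int_0^\infty s_\star(\gamma)\,d\gamma=\frac1{2\pi^2}\int_0^1\frac{\ell^2}{1+\ell}\,d\ell=\frac{2\log2-1}{4\pi^2}=c_\star .\tag{14}$$

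## 5 Proof Overview

Taking $s$ slightly below $s_\star$ in Proposition 5 gives the lower bound on the lifetime. Taking it slightly above gives the upper bound. Three lemmas, proved in the appendices, control the other degrees of freedom.

**Confinement.** Deviations of order one have cost of order $1/\eta$, far more than $\kappa$.

**Lemma 6 (Confinement).** *For every small $\rho>0$ there are $\rho',c>0$ such that each of the following holds w.h.p. up to time $e^{c/\eta}$.*

1. *From (I1) or (I2), source SGD stays in a fixed chart, and it is within $\rho$ of $\mathcal S$ from a bounded time on.*
2. *Target SGD started within $\rho'$ of $\mathcal C$ stays within $\rho$ of $\mathcal C$, up to and including the first step with $\|\Delta\|>\rho'$.*
3. *Target SGD started within $\rho'$ of $\mathcal O$ stays within $\rho$ of $\mathcal O$.*

*Parts 2 and 3 are uniform in the starting state. Moreover, $\tau_{\rm GF}(T)\ge cT$ w.h.p. whenever $T\to\infty$.*

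**No cheaper route to merging.** SGD could also reduce the kicks by aligning with the teacher or by turning $\Delta$ in a special direction. The next lemma rules this out. Put $N=\lceil de^\kappa/\eta\rceil$ and $n_1=\lceil1.9L/(\lambda\eta)\rceil$.

**Lemma 7 (Settling).** *For suitable deterministic $o(\cdot)$ bounds, source SGD has the following properties w.h.p. In parts 2 and 3, assume $\kappa/\log d\to\infty$ and fix $\gamma_0\in(0,1)$.*

1. *(S1) holds for $n_1\le n\le N$.*
2. *(S2) holds at every $n\in[2n_1,N]$ such that $\gamma\ge\gamma_0$ throughout $[n-n_1,n]$.*
3. *At step $n_1$ we have $\gamma\ge1$. From then on (S2) and (S3) hold until step $N$ or until $\gamma<\gamma_0$.*

**Target phase.** A budget of order $\kappa$ suffices for recovery.

**Lemma 8 (Escape).** *Suppose $\kappa/\log d\to\infty$. Start target SGD from states with $\mathrm{dist}(z,\mathcal S)=o(1)$, $\chi=o(1)$, $\gamma\ge\gamma_*/2$ and $|\log(A_1/A_2)|\le e^{\kappa}$. Then it recovers in time $O_{\mathbb P}(L+|\log(A_1/A_2)|)$.*

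## 6 Proof of the Lifetime Law

### 6.1 The Lower Bound

*Proof of Theorem 1(a).* By (14), we can choose $\epsilon>0$ and $0<\gamma_0<\gamma_1<\gamma_*$ so that $s=(1-\epsilon)s_\star$ satisfies

$$\int_{\gamma_0}^{\gamma_1}s>c_\star-\varepsilon/2 .$$

Here $\gamma_1$ may be arbitrarily close to $\gamma_*$. Put $V(\gamma)=\exp(\kappa\int_\gamma^\infty s)$. Condition on a state with $\gamma\ge1$ at step $n_1$, so that $V=1$ there. Let $\zeta$ be the first $n\ge n_1$ at which $\gamma<\gamma_0$ or one of (S1)–(S3) fails.

On $[\gamma_0,\gamma_1]$ we have $H(\gamma,s(\gamma))\le-c$. Before $\zeta$, Proposition 5 therefore gives $\mathbb EV^+\le(1-\eta)V$ in that range, for large $d$. For $\gamma>\gamma_1$ it gives $\mathbb EV^+\le2V(\gamma_1)$. By induction, $\mathbb E[V_n;\,n\le\zeta]\le3V(\gamma_1)/\eta$. Markov's inequality yields, for $\gamma'<\gamma_1$,

$$\mathbb P(\Gamma_n\le\gamma'\kappa,\ n\le\zeta)\le\frac3\eta\exp\Bigl(-\kappa\int_{\gamma'}^{\gamma_1}s\Bigr).\tag{15}$$

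Take $\gamma'=\gamma_0$ and sum over $n\le T/\eta$. The sum is at most $3\eta^{-2}e^{-\varepsilon\kappa/2}\to0$. With Lemma 7, this shows that $\zeta>T/\eta$ w.h.p. Applying (15) at the switch, with $\gamma'$ and $\gamma_1$ close to $\gamma_*$, gives $\|\Delta\|\ge(1-o_{\mathbb P}(1))\delta_*$.

For the reverse inequality, combine (11), Proposition 5 and $2\delta_*\|\Delta\|\le\delta_*^2+\|\Delta\|^2$. Before $\zeta$,

$$\mathbb E\,\partial\|\Delta\|^2\le-(1-o(1))\lambda\eta\|\Delta\|^2+(1+o(1))\lambda\eta\delta_*^2 .$$

Consequently

$$\mathbb E[\|\Delta_n\|^2;\,n\le\zeta]\le e^{-\lambda\eta(n-n_1)/2}+(1+o(1))\delta_*^2 .\tag{16}$$

At the switch the first term is $o(\delta_*^2)$, because $T/\log d\to\infty$. A variable that is at least $1-o_{\mathbb P}(1)$ and has second moment at most $1+o(1)$ tends to $1$. Hence $\|\Delta\|/\delta_*\to1$, and (S3) gives $\delta_T/\delta_*\to1$.

By (3), $|\log(A_1/A_2)|=O_{\mathbb P}(L)$ at step $n_1$. By (8), each later increment is at most $C\eta M\|\Delta\|$. Summing with (16) gives $|\log(A_1/A_2)|=O_{\mathbb P}(L+\delta_*T)$ at the switch. Lemma 8 now bounds $\tau_w(T)$, and Lemma 6 supplies the comparison with GF. ∎

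### 6.2 Absorption

**Lemma 9 (The last disagreement).** *There is $\rho_0>0$ with the following property for large $d$. Start with budget $\Gamma_0$, and run source SGD for a given number of steps and then target SGD. Let $\zeta_0$ be the first step at which the distance from $\mathcal S$ (on the source) or from $\mathcal C$ (on the target) exceeds $\rho_0$. Let $E_n$ be the event that the first $n\wedge\zeta_0$ batches contain no disagreement. Then*

$$\mathbb P\Bigl(\bigcap_nE_n\Bigr)\ge e^{-\Gamma_0},$$

*and $e^{\lambda\eta(n\wedge\zeta_0)/2}\,\Gamma_{n\wedge\zeta_0}\mathbf 1_{E_n}$ is a supermartingale.*

*Proof.* For small $\rho_0$, (2) and (10) give

$$\mathbb E(\Gamma^c-\Gamma)\le-\tfrac34\lambda\eta\Gamma,\qquad \mathbb P(I=1)\le\tfrac12\lambda\eta\Gamma,\qquad \mathbb E\bigl[|\Gamma^c-\Gamma|I\bigr]\le\tfrac14\lambda\eta\Gamma .$$

The first inequality gives the supermartingale. Together, the three give

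$$\mathbb E\bigl[e^{-(\Gamma^c-\Gamma)}(1-I)\bigr]\ge\mathbb E\bigl[(1-\Gamma^c+\Gamma)(1-I)\bigr]\ge1 .$$

So $e^{-\Gamma_{n\wedge\zeta_0}}\mathbf 1_{E_n}$ is a submartingale, and $\mathbb P(E_n)\ge e^{-\Gamma_0}$ for every $n$. ∎

We also take $\rho_0$ small enough that $\mathcal R>0.4$ within $\rho_0$ of $\mathcal C$.

### 6.3 The Upper Bound

*Proof of Theorem 1(b).* Fix small $\epsilon,\gamma_0>0$. Let $\zeta$ be the first $n\ge2n_1$ at which $\Gamma\le1/d$ or at which the property in part 1 or 2 of Lemma 7 fails. From any time before $\zeta$ we make an attempt in three stages. The attempt succeeds, and ends, as soon as $\zeta$ occurs.

*Stage 1: reaching a bounded level.* Under (S1), (11) gives $\mathbb E\,\partial\gamma^2\le-\lambda\eta\gamma^2+C\eta$. Initially $\gamma$ is at most polynomial in $d$. Wait for a time $C\log d\ge n_1\eta$. By Markov's inequality, with probability at least $1/2$ either $\zeta$ has occurred or $\gamma\le C_1$ at the end. Here $C_1$ does not depend on $\epsilon$ or $\gamma_0$.

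If $\gamma$ falls below $\gamma_0$ during the wait, go directly to Stage 3. Otherwise (S2) holds from the end of the wait until $\zeta$ occurs or $\gamma<\gamma_0$.

*Stage 2: descending.* Take $s=s_\star+\epsilon$ and $V=\exp(-\kappa\int_0^\gamma s)\le1$. At the start of this stage,

$$V\ge p:=e^{-(c_\star+C_1\epsilon)\kappa}.$$

The function $H(\gamma,s(\gamma))$ is continuous and positive on $[\gamma_0,\infty)$ and tends to $\epsilon$ at infinity. By (12), $\mathbb EV^+\ge(1+\eta)V$ for large $d$. Stop when $\zeta$ occurs or $\gamma<\gamma_0$. The stopped process $(1+\eta)^{-n}V_n$ is a submartingale, so

$$p\le\mathbb P(\text{the stop occurs within }n\text{ steps})+(1+\eta)^{-n}.$$

Hence the stop occurs within time $C\kappa$ with probability at least $p/2$.

*Stage 3: absorption.* Now $\Gamma\le\Gamma_0:=\gamma_0\kappa$. Leaving the $\rho_0$-neighborhood of $\mathcal S$ violates (S1). By Lemma 9 and Markov's inequality, $\zeta$ therefore occurs within time $t$ with probability at least

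$$e^{-\Gamma_0}-d\,\Gamma_0e^{-\lambda t/2}.$$

This exceeds $e^{-\Gamma_0}/2$ for $t=C(\Gamma_0+\log d)$.

*Repetition.* An attempt lasts at most $C\kappa$. Whatever the past, it succeeds with probability at least $\frac18e^{-(c_\star+C_1\epsilon+\gamma_0)\kappa}$. Choose $C_1\epsilon+\gamma_0<\varepsilon/2$. Then w.h.p. $\zeta$ occurs by time $e^{(c_\star+\varepsilon)\kappa}$, which is less than $N\eta$. By Lemma 7, w.h.p. it occurs because $\Gamma\le1/d$.

*Failure on the target.* Apply Lemma 9 from that step. With probability at least $1-2/d$, no disagreement occurs before $\zeta_0$ and $\Gamma\le1$ through $\zeta_0$. In particular $\|\Delta\|\le\eta$ throughout. Take $\rho'\le\rho_0$ from Lemma 6(2) with $\rho=\rho_0$. By Lemma 6(1), the rest of the source phase stays within $\rho'$ of $\mathcal S\subset\mathcal C$. By Lemma 6(2), the target phase then stays within $\rho_0$ of $\mathcal C$ for time $e^{c/\eta}$. There $\mathcal R>0.4$. ∎

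*Proof of Theorem 2.* Define $\zeta$ using only part 1 of Lemma 7. Use the wait in Stage 1, followed by Stage 3 with $\Gamma_0=C_1\kappa=O(1)$. An attempt now takes time $C\log d$ and succeeds with probability bounded below. Thus w.h.p. $\Gamma\le1/d$ occurs by time $\min\{T,d\}$. The last paragraph of the previous proof applies unchanged. ∎

## 7 Conclusion and Future Work

The rare inputs that a warm network needs on the target task also act during pretraining. In high dimension they keep themselves available for a time $\exp[(c_\star+o(1))\eta d^2/b]$. The same population dynamics therefore overestimate the adaptation time of SGD before this lifetime and underestimate it afterwards.

**Scope and extensions.** The results are asymptotic and concern two units at fixed $b$ and $\lambda$. Since $c_\star$ is small, the exponent exceeds one only for $\kappa$ above about $100$. We do not treat the window $1\ll\kappa=O(\log d)$ or the subexponential prefactor. The term $(\eta d)^2T$ in Theorem 1(a) comes from bounding the motion of $\log(A_1/A_2)$ in absolute value, and we have not determined whether it can be removed. For wider networks, the order and times at which clusters merge are open.

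## Appendix A: Tracking and Confinement

**Lemma 10 (Tracking).** *Fix $t,\rho>0$ and a chart. If the flow (4) from $z$ stays in the chart up to time $t+1$, then SGD from $z$ stays within $\rho$ of it for $\lceil t/\eta\rceil$ steps, with probability at least $1-e^{-c/\eta}$ for large $d$.*

*Proof.* Stop SGD on leaving a larger chart. By (1) and (3), for each unit vector $e\in\mathbb R^{2d+2}$ the variable $e^\top\partial z/\eta$ is conditionally sub-exponential with bounded norm. Its mean is $e^\top F(z)+O(\eta)$, uniformly in $e$.

By the maximal Bernstein inequality, the martingale part of $e^\top z$ exceeds a fixed tolerance with probability at most $2e^{-c/\eta}$. A $1/2$-net of the sphere has at most $5^{2d+2}=e^{o(1/\eta)}$ points, so a bound of the same form holds in norm. The discrete Gronwall inequality finishes the proof. ∎

*Proof of Lemma 6.* We first establish stability of the reference sets for the flow, uniformly in $d$.

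*Source.* Write $u_i=(1+k_i)e_1+\nu_i$ with $\nu_i\perp e_1$. Put $p_i=A_i/B$ and $\bar\nu=\sum_ip_i\nu_i$. Up to terms quadratic in $\mathrm{dist}(z,\mathcal S)$, (4) and (5) give

$$\dot k_i=-2\lambda k_i,\qquad \dot\nu_i=-\lambda\nu_i-\tfrac12B_s\bar\nu,\qquad \dot B=-B_s(B-B_s)+O(|k_1|+|k_2|).$$

Also $\dot p_i=O(\mathrm{dist}(z,\mathcal S))$. For large $C'$, the function

$$C'(k_1^2+k_2^2)+\|\bar\nu\|^2+\|\nu_1-\nu_2\|^2+(B-B_s)^2$$

is comparable to $\mathrm{dist}(z,\mathcal S)^2$ and decays exponentially near $\mathcal S$.

*Target.* Put $m_i=\|u_i\|$, so that $\omega_i=A_im_i$, and let $\beta_i=q-\omega_i/2-\omega_jJ(\delta)$ for $j\ne i$. The flow is

$$\dot m_i=\beta_i(1-m_i^2),\qquad \dot A_i=2A_i(m_i\beta_i-\lambda),\qquad \dot\delta=\Bigl(\frac{\omega_2}{m_1}+\frac{\omega_1}{m_2}\Bigr)\frac{(\pi-\delta)\sin\delta}{2\pi}.\tag{17}$$

Near $\mathcal C$ or $\mathcal O$ we have $\beta_i\ge\lambda/2$, so $|m_i-1|$ decays exponentially. On the invariant set $\{u_1=u_2\}$ we have $\dot B=B(B_t-B)+O(|m_2-1|)$. Hence $\mathcal C$ is uniformly asymptotically stable within that set.

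Near $\mathcal O$,

$$\dot A_i=A_i\bigl(B_t-A_i+O(|m_i-1|+\pi-\delta)\bigr).$$

Thus $B$ increases when $B\le B_s$, the gap $\pi-\delta$ decreases uniformly to zero, and so does any excess of $A_i$ over $B_t$. Hence $\mathcal O$ is uniformly asymptotically stable.

*Blocks.* For $\mathcal S$ or $\mathcal O$, choose $\rho'<\rho/2$ so that the flow from the $\rho'$-neighborhood stays within $\rho/2$. Choose a block length after which it is within $\rho'/2$. By Lemma 10, SGD stays within $\rho$ during a block and ends within $\rho'$, except with probability $e^{-c'/\eta}$. A union bound over blocks gives confinement for time $e^{c/\eta}$ with $c<c'$.

For $\mathcal C$, compare each block with the flow from $(u_2,u_2,A_1,A_2)$. By Gronwall's inequality the extra error is $C\|\Delta\|$. It fits within the tolerances as long as $\|\Delta\|$ is below a small constant. Decreasing $\rho'$ to that constant proves part 2.

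*Entry.* For part 1 it remains to show that source GF reaches every neighborhood of $\mathcal S$. For (I1) this was quoted in Section 3.

Under (I2), the initial state is w.h.p. within $o(1)$ of one with $e_1,u_1,u_2$ orthonormal and $A_i=1/4$. The flow from that state keeps $\|u_i\|=1$, equal amplitudes $A_1=A_2=A$, and equal angles $\vartheta$ to $e_1$. It is bounded because the objective is coercive. By (5),

$$2\pi\bar v_1=(\pi A+A\sin\delta-\sin\vartheta)u_1+A(\pi-\delta)u_2-(\pi-\vartheta)e_1,$$

$$2\pi\frac d{dt}\cos\vartheta=(\pi-\vartheta)\sin^2\vartheta-A(\pi-\delta)(1-\cos\delta)\cos\vartheta .$$

In particular $\cos\vartheta\ge0$ at all times. If $A\to0$, then $\vartheta\to0$ and $\dot A/A\to1-2\lambda>0$, which is impossible. So some limit point has $A>0$.

This limit point is critical, so $\bar v_1=-\lambda u_1$ and $e_1\in\mathrm{span}(u_1,u_2)$. Suppose $u_1\ne u_2$. Then $\delta=2\vartheta\in(0,\pi)$ and $e_1=(u_1+u_2)/(2\cos\vartheta)$. The coefficient of $u_2$ gives $A(\pi-\delta)=(\pi-\vartheta)/(2\cos\vartheta)$, whence $A\ge1/2$. The coefficient of $u_1$ then gives

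$$-2\pi\lambda=A(\delta+\sin\delta)-\sin\vartheta>0,$$

a contradiction. Therefore $u_1=u_2=e_1$ and $2A=B_s$, so the limit point lies in $\mathcal S$. Lemma 10 and continuous dependence on the initial state complete part 1.

*The GF delay.* Source GF has $\mathrm{dist}(z,\mathcal S)\le Ce^{-cT}$ at the switch. The block argument without noise keeps target GF near $\mathcal C$, where $\mathcal R>0.4$, until $\|\Delta\|$ reaches a fixed level. Since $\|\dot\Delta\|\le C\|\Delta\|$, this takes time at least $cT$ for large $T$. ∎

## Appendix B: Settling of the Fine Variables

We repeatedly use a diagonal argument. If a bound holds w.h.p. for each fixed tolerance, then it holds w.h.p. for some deterministic tolerance tending to zero.

### B.1 Averaging

Fix a horizon $N'\to\infty$ and a deterministic $\bar\alpha\ge0$ with $(\bar\alpha+1/d)\log N'\to0$. Call adapted increments $\xi_k$ *tame* if

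$$|\xi_k|\le CM_k\bigl(\eta/\mu+\alpha_kI_k\bigr),\qquad 0\le\alpha_k\le\min\{1/\Gamma_k,\bar\alpha\},$$

where $\alpha_k$ is determined before batch $k$. Their *drift* is $\mathbb E\xi_k/\eta$, with the expectation conditional on the past. In applications, $\xi_k$ is set to zero at states that violate the hypotheses in force.

**Lemma 11 (Uniform averaging).** *Tame increments satisfy $\mathbb E\xi_k^2=o(\eta)$. W.h.p., uniformly in $m<n\le N'$,*

$$\sum_{m\le k<n}(\xi_k-\mathbb E\xi_k)=o(1)\bigl(1+(n-m)\eta\bigr).$$

*In particular, $\max_k|\xi_k|=o(1)$ w.h.p.*

*Proof.* Choose $\Lambda$ with $\log N'\ll\Lambda\ll(\bar\alpha+1/d)^{-1}$. Then $\Lambda\eta/\mu\to0$ and $\Lambda\bar\alpha\to0$. By (2),

$$\mathbb E\bigl[\xi_k^2e^{\Lambda|\xi_k|}\bigr]\le C\Bigl(\frac{\eta^2}{\mu^2}+\alpha_k^2\eta\Gamma_k\Bigr)\le C\eta\Bigl(\frac1d+\bar\alpha\Bigr)=o(\eta/\Lambda).$$

The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\log\mathbb Ee^{\pm\Lambda(\xi_k-\mathbb E\xi_k)}\le o(\Lambda\eta)$. For fixed $\epsilon>0$, the sum therefore exceeds $\epsilon(1+(n-m)\eta)$ in absolute value with probability at most $2e^{-\epsilon\Lambda}$. Take a union bound over $m$ and $n$. ∎

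Two rules follow.

**Linearization.** Apply to tame increments a function that vanishes at zero and has bounded first and second derivatives near zero. Cut it off outside a small ball. The result is tame, and its drift is that of its linear part up to $o(1)$. W.h.p. the cutoff is never active.

**Barrier.** Suppose that $\partial Y_k\le\xi_k$ on an interval $[m,n]$, and that the drift is at most a constant $-c_1<0$ whenever $Y_k>Y_*$. On the event of Lemma 11,

$$Y_n\le\max\bigl\{Y_*,\ Y_m-(c_1-o(1))(n-m)\eta\bigr\}+o(1).\tag{18}$$

To see this, sum from just after the last step with $Y_k\le Y_*$, or from $m$ if there is none.

### B.2 The Direction of the Separation

First suppose that a source state has $\mathrm{dist}(z,\mathcal S)=o(1)$ and $\|\Delta\|=o(\mu)$. Then

$$\mathbb E\,\partial\nu=-\tfrac12\eta\nu+o(\eta)(\mu+\|\nu\|),\qquad \mathbb E\|\partial\nu\|^2=(1+o(1))\eta\mu^2 .\tag{19}$$

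For the first formula, (5) shows that the part of $\bar v_2$ orthogonal to $e_1$ is $B\nu/2+O(\|\Delta\|+\|\nu\|^2)$. Now use $\mathbb E\,\partial z=\eta F(z)+O(\eta^2)$ and $B_s/2+\lambda=1/2$.

For the second, cross terms between different inputs contribute $O(\eta^2)$. Since $R=-2\lambda\sigma(e_1^\top X)+o(1)\sqrt M$, the diagonal terms give

$$(1+o(1))\frac{\eta^2d}b\,\mathbb E\bigl[R^2\mathbf 1_{u_2^\top X>0}\bigr]=(1+o(1))\frac{2\lambda^2\eta^2d}b .$$

**Lemma 12 (Directional drifts).** *In the setting of Proposition 4, suppose $r/\Gamma\le\bar\alpha$. Then w.h.p. the following hold, with drift errors $O(\rho)+o(1)$.*

1. *$\partial\log\|\Delta\|$ is at least a tame increment with drift $g=-\beta(1+\chi^2)+q_y(1-\chi^2)$.*
2. *$\partial\chi^2$ is at most a tame increment with drift $-2(\beta+q_y)\chi^2(1-\chi^2)$.*
3. *Under (S1), put $\psi=\nu^\top\hat\Delta/\mu$. Then $\partial\psi^2$ is at most a tame increment with drift $-(1-2\lambda\chi^2)\psi^2$.*

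*Proof.* Let $\xi=\hat\Delta^\top\partial\Delta/\|\Delta\|$, so that $\|\Delta^+\|\ge\|\Delta\|(1+\xi)$. By (6) and (7), $\xi$ is tame with $\alpha=r/\Gamma$ and has drift $g$. Linearizing $\log(1+\xi)$ proves part 1.

For $p=u_2$ or $p=\nu/\mu$, put

$$\xi^p=\frac{\partial(p^\top\Delta)}{\|\Delta\|}=\hat\Delta^\top\partial p+\frac{p^\top\partial\Delta}{\|\Delta\|}+\frac{(\partial p)^\top\partial\Delta}{\|\Delta\|}.$$

The first two terms are tame by (3) and (6), because $p$ and $\hat\Delta$ are bounded and lie in the range of $P$. The third is at most $C(\eta M)^{3/2}+C\mu\alpha MI$ in absolute value. It is therefore tame with drift $o(1)$.

For $p=u_2$, (4) and (7) show that $\xi^p$ has drift $-2\beta\chi$. For $p=\nu/\mu$, (7) and (19) give the drift $-(\frac12+\lambda)\psi$. The new value of $(p^\top\hat\Delta)^2$ is at most

$$\frac{(p^\top\hat\Delta+\xi^p)^2}{(1+\xi)^2}.$$

Linearizing this expression proves parts 2 and 3. ∎

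### B.3 Proof of Lemma 7

**Entry.** Along the source flows considered in Appendix A, $\Delta\ne0$ at finite times and $\chi\to0$. Indeed,

$$\chi=\frac{\|u_1\|^2-\|u_2\|^2-\|\Delta\|^2}{2\|\Delta\|},$$

which is $O(e^{-\lambda t})$ for (I1) and equals $-\|\Delta\|/2$ for the reference flow of (I2).

Lemmas 6 and 10 and the diagonal argument give a time $t_0\to\infty$ with $t_0=o(L)$ and the following properties w.h.p. At time $t_0$ we have $\chi=o(1)$ and $\|\Delta\|\ge e^{-o(L)}$. From time $t_0$ through step $N=e^{o(1/\eta)}$ we have $\mathrm{dist}(z,\mathcal S)=o(1)$.

**The separation falls below $\mu$.** Fix $\epsilon>0$ and let $Y=\frac12\log(\|\Delta\|^2+\epsilon^2\mu^2)$. By (3), the relative increment of $\|\Delta\|^2+\epsilon^2\mu^2$ is $O(\eta M/\mu)$. It is tame with $\bar\alpha=0$ on the horizon $N$, since $\log N=o(d)$.

By (11), the drift of $Y$ is at most $-0.9\lambda+o(1)$ when $\|\Delta\|>3\epsilon\mu$. By (18), $\|\Delta\|\le4\epsilon\mu$ from time $1.2L/\lambda$ on. Hence $\|\Delta\|=o(\mu)$ from that time.

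**The misalignment settles.** Let $Y=\frac12\log(\|\nu\|^2+\mu^2)$. Its increments are tame for the same reason. By (19), its drift is

$$\frac12\cdot\frac{\mu^2-\|\nu\|^2}{\mu^2+\|\nu\|^2}+o(1).$$

This is at most $-0.4+o(1)$ when $\|\nu\|>3\mu$. By (18), $\|\nu\|\le4\mu$ after a further time $(2.5+o(1))L$, and $2.5\le0.5/\lambda$. Now apply (18) to $\pm Y$ with thresholds $\|\nu\|=(1\pm\epsilon)\mu$, which takes only bounded additional time. Thus (S1) holds from time $1.8L/\lambda$ through step $N$. This proves part 1.

**The budget survives until $n_1$.** Assume $\kappa/\log d\to\infty$. Starting at time $t_0$, stop if $\gamma<1$. Lemma 12 applies with $\bar\alpha=1/\kappa$ on the horizon $n_1$, since $\log n_1=O(\log d)$.

The drift $g$ is at least $-2\lambda-o(1)$. Hence $\|\Delta\|\ge\mu^{3.8+o(1)}$ up to step $n_1$, including at the stop. But $\gamma<1$ means $\|\Delta\|<C\mu^4$, so the stop does not occur.

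Apply (18) to $\chi^2$, with any small fixed threshold, up to the first step with $\chi^2>1/2$. That step does not occur, and $\chi=o(1)$ through $n_1$.

**The long horizon.** From time $1.8L/\lambda$ we have $r\le2\mu$. At states with $\gamma\ge\gamma_0$, Lemma 12 therefore applies with $\bar\alpha=2\mu/(\gamma_0\kappa)$. The horizon $N$ is admissible because $\log N=O(\kappa)$.

As before, (18) keeps $\chi=o(1)$ until $\gamma<\gamma_0$. On every interval where $\gamma\ge\gamma_0$, it also brings $\psi^2\le4$ below any fixed threshold in bounded time and keeps it there. Since $L\to\infty$, parts 2 and 3 follow. ∎

## Appendix C: Recovery on the Target

*Proof of Lemma 8.* We follow the separation, then the angle, then the smaller amplitude.

**Growth of the separation.** Fix a small $\rho$ and take $\rho'$ from Lemma 6(2). Stop when $\|\Delta\|>\rho'$, when $\gamma<\gamma_*/4$, when $\chi^2>1/2$, or at time $21L$. Lemma 12 applies with $\bar\alpha=4/(\gamma_*\kappa)$, because the horizon is polynomial in $d$.

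By Lemma 12(2) and (18), $\chi^2\le C\rho$ through the stop. Hence $g=B/2-O(\rho)\ge1/4$, and Lemma 11 gives

$$\log\|\Delta_n\|\ge\log\|\Delta_0\|+n\eta/5-o(1).$$

Since $\|\Delta_0\|\ge c\mu^4$, w.h.p. the stop occurs through $\|\Delta\|>\rho'$.

The increments of $m_i^2-1$ are tame by (3), with drift $-2m_i\beta_i(m_i^2-1)+o(1)$. Applying (18) to both signs keeps $m_i=1+o(1)$. At the stop, the state is thus within $o(1)$ of one with $m_i=1$, $\delta\ge\rho'/2$ and $1/2\le B\le2$.

**Opening the angle.** From such a state, (17) keeps $m_i=1$ and gives

$$\dot A_i\le A_i(B_t-A_i),\qquad \dot B\ge B(B_t-B),\qquad \dot\delta=\frac{B(\pi-\delta)\sin\delta}{2\pi}.$$

The flow therefore approaches $\mathcal O$, uniformly in $A_1/A_2$. By Lemmas 10 and 6(3), w.h.p. SGD enters any fixed neighborhood of $\mathcal O$ in bounded further time and remains there for time $e^{c/\eta}$. By (3), on entry

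$$|\log(A_1A_2)|=O_{\mathbb P}(L+\ell_0),$$

where $\ell_0$ is the value of $|\log(A_1/A_2)|$ at the switch.

**Regrowth of the smaller unit.** On $\mathcal O$, the derivative of $\log(A_1A_2)$ along the flow is $2B_t-B\ge0$. It vanishes only at $A_1=A_2=B_t$, where $\mathcal R=1-2q^2+2\lambda^2<0.3$.

By compactness in the variables $(m_i,A_i,\delta)$, there is a neighborhood of $\mathcal O$ in which $\mathcal R>0.4$ implies

$$\mathbb E\,\partial\log(A_1A_2)\ge c\eta .$$

Since $\log(A_1A_2)$ is bounded above, optional stopping bounds the expected time to recover or to leave this neighborhood by $C(1+|\log(A_1A_2)|)$, evaluated on entry. That time is $O_{\mathbb P}(L+\ell_0)$, which is negligible compared with $e^{c/\eta}$. So w.h.p. recovery comes first. ∎
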